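\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\CDF}{C_{\mathrm{DF}}}
\newcommand{\CCS}{C_{\mathrm{cut}}}
\newcommand{\RN}{R_{\mathrm{nest}}}
\newcommand{\mc}{\mathcal}

\begin{document}

\title{Decode-and-Forward Is Not Optimal for Degraded Simultaneous Relay Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper considers a source that must deliver one message over any of $K$ discrete memoryless relay channels. The relay and the destination know which channel is in force, but the source does not. Each channel is physically degraded and has no self-interference at the relay, so Decode-and-Forward (DF) is optimal for each of them separately. It is shown that DF need not be optimal for the family, and its worst-case loss is determined exactly. Here DF means any code whose relay inputs are determined by the message up to $o(n)$ nats. The best DF rate is always at least $(K+1)/(2K)$ times the capacity, and this constant is the best possible for every $K$. The worst-case loss is thus one quarter for two channels and tends to one half as $K$ grows. In the extremal examples, whose alphabets are large, DF is beaten by relays that only forward their last observation. When the source--relay links are ordered in the less noisy sense, the best DF rate is found in single-letter form. It equals the capacity if the links are ordered by degradation, but not in general. Finally, the capacity is at least $K/(2K-1)$ times the cut-set bound, and this constant is also sharp.
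\end{abstract}

\section{Introduction}

The basic capacity theorem of cooperative communication is due to Cover and El~Gamal \cite{CEG}. If the destination observes a degraded version of what the relay observes, then it is optimal for the relay to decode the message and to transmit a function of it. The source then knows what the relay will send, and the two nodes cooperate coherently. This is the \emph{Decode-and-Forward} (DF) strategy. For a relay that is poorly placed, the same work introduced \emph{Compress-and-Forward} (CF).

In practice the source often does not know where the relay is \cite{KS}. Behboodi and Piantanida \cite{BP10,BP13} model this by the simultaneous relay channel (SRC), a family of relay channels that must be served by a single source code. They showed in \cite{BP10} that one block Markov code can serve a DF relay and a CF relay at once. In \cite{BP13} they also gave inner bounds for two DF relays, outer bounds, and capacity results for some semi-degraded and Gaussian cases. Pereg and Steinberg \cite{PS} gave cut-set and partial DF bounds for the related compound model in which the relay and the destination are uninformed too.

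The approach of \cite{BP10,BP13} assigns to each channel the strategy that suits it in isolation, and then looks for a source code compatible with all these strategies. The natural test of this approach is a family of degraded channels, where the suitable strategy is not in doubt. We show that the approach can fail there, however DF is implemented, and we find by exactly how much. For $K$ degraded channels without self-interference, DF always achieves the fraction $(K+1)/(2K)$ of the common-message capacity, and no larger fraction can be guaranteed. In the extremal families the source loses almost nothing by being oblivious, provided that the relays act on their noisy observations and not only on what they have decoded.

The reason is as follows. To cooperate, a relay must know something in advance about the source's next symbol, and different relays may need to know different things. A noisy observation of an earlier symbol can give each relay just what it needs. Under DF, whatever a weaker relay uses is also known to a stronger relay, which then learns less from the next symbol.

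Several tools are borrowed. The DF code uses the multi-level superposition and sliding-window decoding of \cite{XK,KGG}. A factor $1/2$ alone would follow from letting the relay listen first and transmit afterwards, as in \cite{MOT}. The converse for DF codes replaces a relay's observation by a nearby independent copy, an idea of Zhang \cite{Zhang}, here carried out with Marton's coupling \cite{Marton}. That uncoded transmission can serve several receivers better than digital transmission is familiar from joint source--channel coding \cite{GRV}, and rewarding a node for guessing the next symbol is reminiscent of \cite{GHN}.

Section II gives the definitions and the results, and Section III the proofs. Section IV treats a binary example and the Gaussian case.

\section{Problem Definitions and Main Results}

\subsection{Problem Definition}

Alphabets are finite and logarithms are natural unless stated otherwise. We write $X(i)$ for the symbol at time $i$ and $X^i=(X(1),\dots,X(i))$.

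\begin{definition}[Degraded SRC]
A degraded SRC has a source input $X$ and $K$ branches. Branch $T\in\{1,\dots,K\}$ has relay input $X_T$, relay output $Z_T$, destination output $Y_T$, and the memoryless law
\begin{equation}
p_T(z_T|x)\,p_T(y_T|z_T,x_T). \label{eq:model}
\end{equation}
Thus each branch is physically degraded, and the relay's input does not affect its own output (no self-interference).
\end{definition}

\begin{definition}[Code and capacity]
A code of length $n$ and rate $R$ maps a message $W$, uniform on $\lceil e^{nR}\rceil$ values, to a word $X^n$ that does not depend on $T$. For each $T$ it has relay functions $X_T(i)=f_{T,i}(Z_T^{i-1})$ and a decoder acting on $Y_T^n$. The capacity $C$ is the supremum of the rates at which the average error probability can be made to vanish on every branch.
\end{definition}

\begin{definition}[DF capacity]\label{def:df}
A sequence of codes is of DF type if $H(X_T^n|W)=o(n)$ for every $T$. The DF capacity $\CDF$ is the supremum of the rates achievable by such sequences.
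\end{definition}

Definition \ref{def:df} assumes nothing about the structure of the code. Suppose that each relay reliably decodes some prescribed functions of the message, and that its inputs depend only on them. Then the condition holds by Fano's inequality. It therefore covers full, partial, multi-level and distributed DF \cite{CEG,XK,KGG,LKK}, with any number of layers and any decoding schedule.

The capacity of branch $T$ alone is \cite{CEG}
\[
C_T=\max_{p(x,x_T)}\min\{I(X;Z_T|X_T),\,I(X,X_T;Y_T)\},
\]
and it is achieved by codes of DF type. For the family, define
\begin{align}
\CCS&=\max_{p(x,x_1,\dots,x_K)}\ \min_T\ \min\{I(X;Z_T|X_T),\,I(X,X_T;Y_T)\},\label{eq:cut}\\
\RN&=\max_{p(x,x_1,\dots,x_K)}\ \min_T\ \min\{I(X;Z_T|X_T,X_{T+1},\dots,X_K),\,I(X,X_T;Y_T)\}.\label{eq:nest}
\end{align}
The first is the cut-set bound, so $\CDF\le C\le\CCS\le\min_T C_T$.

The source--relay links are \emph{ordered in the less noisy sense} \cite{KM} if $I(U;Z_T)\ge I(U;Z_{T+1})$ for all $T<K$ and all $p(u,x)$. They are \emph{ordered by degradation} if each $p_{T+1}(z|x)$ is a stochastically degraded version of $p_T(z|x)$. The second condition implies the first.

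\subsection{Coding Theorems for the Degraded SRC}

\begin{theorem}[worst-case loss of DF]\label{thm:main}
(a) Every degraded SRC with $K$ branches satisfies
\[
\CDF\ \ge\ \frac{K+1}{2K}\,C .
\]
(b) For every $K\ge2$ and $\delta>0$ there is a degraded SRC with $K$ branches such that
\[
\CDF\le\Big(\frac{K+1}{2K}+\delta\Big)C
\qquad\text{and}\qquad C\ge(1-\delta)\max_T C_T,\quad C>0 .
\]
Its source--relay links are ordered in the less noisy sense. The rate $(1-\delta)\max_TC_T$ is achievable with each $X_T(i)$ depending only on $Z_T(i-1)$.
\end{theorem}

The upper bound on $\CDF$ in part (b) comes from the following exact characterization.

\begin{theorem}[ordered relays]\label{thm:ordered}
Consider a degraded SRC.

(a) If its source--relay links are ordered in the less noisy sense, then $\CDF=\RN$.

(b) If they are ordered by degradation, then $C=\CDF=\RN$.
\end{theorem}

\begin{theorem}[worst-case gap to the cut-set bound]\label{thm:cut}
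(a) Every degraded SRC with $K$ branches satisfies
\[
C\ \ge\ \CDF\ \ge\ \frac{K}{2K-1}\,\CCS .
\]
(b) For every $K\ge2$ and $\delta>0$ there is one with $Z_1=\dots=Z_K=X$ and $0<C\le\big(\frac{K}{2K-1}+\delta\big)\CCS$.
\end{theorem}

\begin{corollary}[two channel outcomes]
Over degraded SRCs with two branches and positive capacity, the infimum of $\CDF/C$ is $3/4$ and the infimum of $C/\CCS$ is $2/3$.
\end{corollary}

\begin{remark}
For two-receiver broadcast channels, superposition coding stays optimal when ``degraded'' is relaxed to ``less noisy'' \cite{KM}. Here the same relaxation takes DF from being optimal to its worst possible performance.
\end{remark}

\begin{remark}
The DF--CF scheme of \cite[Corollary 1]{BP10} does not close the gap. There $X_2$ is independent of $(X,X_1)$, and the CF rate is $I(X;\hat Z_2,Y_2|X_2)$ subject to $I(Z_2;\hat Z_2|X_2,Y_2)\le I(X_2;Y_2)$. This rate is at most $I(X;Z_2|X_2)$ by \eqref{eq:model}, and at most $I(X,X_2;Y_2)$ by the constraint. Hence, by Lemma \ref{lem:code} below, the common rate of that scheme is at most $\CDF$, whichever branch uses CF.
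\end{remark}

\section{Proofs}

\subsection{A Coding Lemma}

A \emph{mode} consists of an ordering $T_1,\dots,T_K$ of the relays, a joint law of finite random variables $(X,V_1,\dots,V_K)$, and functions $X_T=\varphi_T(V_T)$. Put
\[
U_j=(V_{T_j},\dots,V_{T_K})\quad(1\le j\le K),\qquad U_0=(X,U_1).
\]
The \emph{intake} and the \emph{deliveries} of the mode are
\[
\rho=\min_{1\le j\le K} I(X;Z_{T_j}|U_j),\qquad g_T=I(X,X_T;Y_T).
\]
The lemma says that, when modes share the time, intakes and deliveries may be averaged separately.

\begin{lemma}\label{lem:code}
For finitely many modes $\mu$ with weights $\theta_\mu\ge0$ summing to one,
\[
\CDF\ \ge\ \min\Big\{\sum_\mu\theta_\mu\rho_\mu,\ \min_T\sum_\mu\theta_\mu g_{\mu,T}\Big\}.
\]
\end{lemma}

\begin{IEEEproof}
Let $R>0$ be smaller than the right side. Write $R=\sum_\mu R_\mu$, where for each $\mu$ either $R_\mu=0$ or $0<R_\mu<\theta_\mu\rho_\mu$. Use $B+K$ blocks of length $n$, and divide block $b$ into slots $(b,\mu)$ of length $\lfloor\theta_\mu n\rfloor$. For $1\le b\le B$ the message $w_{b,\mu}$ takes $\lceil e^{nR_\mu}\rceil$ values. For all other $b$ it is a constant.

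\emph{Code Generation:} The slots have independent codebooks. Slot $(b,\mu)$ has layers $j=K,\dots,0$. The \emph{label} of layer $j$ consists of
\begin{itemize}
\item the messages of mode $\mu$ from blocks up to $b-j$, and
\item the messages of all modes from blocks up to $b-K$.
\end{itemize}
The label of layer $j$ determines that of layer $j+1$. For each label of layer $K$, draw a word i.i.d.\ from $p(u_K)$. For $j<K$ and each label of layer $j$, draw a word symbol by symbol from $p(u_j|u_{j+1})$, given the corresponding word of layer $j+1$.

\emph{Encoding Part:} The source sends the $X$-component of its layer-$0$ word. The relay $T$ in position $j$ of mode $\mu$ applies $\varphi_T$ to the $V_T$-component of the layer-$j$ word.

\emph{Decoding Part:} (i) We claim that, with probability tending to one, the relay in position $j$ of mode $\mu$ knows the messages of that mode up to block $b-j$ when block $b$ begins. Since $j\le K$ in every mode, it then knows all messages up to block $b-K$, and hence the label that it needs.

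Assume the claim for $b$ and put $a=b-j+1$. At the end of block $b$ the relay examines the slots $(a+l,\mu)$ for $l=0,\dots,j-1$. In slot $(a+l,\mu)$ it knows the label of layer $l+1$, and it knows the label of layer $l$ except for $w_{a,\mu}$. It selects the value of $w_{a,\mu}$ for which all these layer-$l$ words are jointly typical with its outputs. The true value passes with probability tending to one. By the joint typicality lemma \cite{EK}, a wrong value passes with a probability whose exponent, up to an arbitrarily small slack, is
\[
\theta_\mu\sum_{l=0}^{j-1}I(U_l;Z_{T_j}|U_{l+1})=\theta_\mu I(X;Z_{T_j}|U_j)\ge\theta_\mu\rho_\mu .
\]
By the choice of $R_\mu$, the claim follows for $b+1$.

(ii) We may now assume that the relays send the intended words. Destination $T$ looks for the unique message vector whose layer-$0$ words are jointly typical with its outputs in all slots. Consider the wrong vectors that first differ from the true one in block $a$. Their number is at most $e^{n(B-a+1)R+o(n)}$. In the $B-a+1$ blocks $a+K,\dots,B+K$, all their labels are wrong, so their words are independent of the outputs. Each of these blocks contributes the exponent $\sum_\mu\theta_\mu I(U_0;Y_T)=\sum_\mu\theta_\mu g_{\mu,T}>R$. The error probability therefore vanishes.

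By (i) and Fano's inequality the codes are of DF type. Their rate $RB/(B+K)$ tends to $R$ as $B\to\infty$.
\end{IEEEproof}

\subsection{Proof of Theorems \ref{thm:main}(a) and \ref{thm:cut}(a)}

We turn an arbitrary code into $K+1$ modes. Let $0<R<C$. By Fano's inequality there is a code, of some length $n$, with $I(W;Y_T^n)\ge nR$ for all $T$. Run it on all branches at once, with independent noises. Let $J$ be uniform on $\{1,\dots,n\}$ and independent of everything else, and set
\[
X=X(J),\qquad V_T=(J,Z_T^{J-1}),\qquad X_T=X_T(J).
\]
Then $X_T$ is a function of $V_T$. Given $(X,V_1,\dots,V_K)$, the outputs at time $J$ follow \eqref{eq:model}, independently across branches. Memorylessness gives
\begin{equation}
I(X,X_T;Y_T)\ge\tfrac1n I(W;Y_T^n)\ge R. \label{eq:mac}
\end{equation}
For every nonempty set $\mc S$ of relays,
\begin{equation}
\sum_{T\in\mc S}I(X;Z_T|V_{\mc S})\ \ge\ I(X;Z_{\mc S}|V_{\mc S})\ =\ \tfrac1nI(W;Z_{\mc S}^n)\ \ge\ R. \label{eq:sets}
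\end{equation}
The first step uses the conditional independence of the outputs, the second is the chain rule, and the third uses the Markov chain $W\to Z_T^n\to Y_T^n$ for any $T\in\mc S$.

Mode $0$ uses all the $V_T$. Its ordering is chosen greedily. If $\mc S$ is the set of relays not yet placed, the next one is a $T\in\mc S$ with $I(X;Z_T|V_{\mc S})\ge R/|\mc S|$, which exists by \eqref{eq:sets}. This mode has intake at least $R/K$, and all its deliveries are at least $R$.

Mode $T$, for $1\le T\le K$, puts relay $T$ first, keeps $V_T$, and makes the other $V_{T'}$ constant. By \eqref{eq:sets} for singletons, $I(X;Z_T|V_T)\ge R$ and $I(X;Z_{T'})\ge I(X;Z_{T'}|V_{T'})\ge R$. Note that making $X_{T'}$ constant does not change the law of $Z_{T'}$, because there is no self-interference. So this mode has intake at least $R$ and delivers at least $R$ to destination $T$.

Take $\theta_0=1/2$ and $\theta_T=1/(2K)$. The average intake and each average delivery are at least $R/2+R/(2K)$. Lemma \ref{lem:code} gives Theorem \ref{thm:main}(a).

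For Theorem \ref{thm:cut}(a), take a maximizer of \eqref{eq:cut}, set $V_T=X_T$, and form the same $K+1$ modes, with any ordering in mode $0$. Mode $0$ delivers at least $\CCS$ to every destination. Mode $T$ has intake at least $\CCS$ and delivers at least $\CCS$ to destination $T$. The weights $\theta_0=(K-1)/(2K-1)$ and $\theta_T=1/(2K-1)$ give the result. \hfill\IEEEQED

\subsection{Proof of Theorem \ref{thm:ordered}}

Lemma \ref{lem:code} with the single mode $V_T=X_T$, $T_j=j$, gives $\CDF\ge\RN$.

For the converses, take a reliable sequence of codes of rate $R$ and run all branches on one probability space, coupled as specified below. Fix $T$ and write $G(i)=(X_T(i),\dots,X_K(i))$. It suffices to prove
\begin{equation}
nR\le\sum_{i=1}^nI\big(X(i);Z_T(i)\,\big|\,G(i)\big)+o(n). \label{eq:goal}
\end{equation}
Indeed, let $p$ be the law of $(X(J),X_1(J),\dots,X_K(J))$ for a uniform time $J$. Since $(J,G(J))\to X(J)\to Z_T(J)$ is a Markov chain, \eqref{eq:goal} gives $R\le I(X;Z_T|X_T,\dots,X_K)+o(1)$ under $p$. As in \eqref{eq:mac}, also $R\le I(X,X_T;Y_T)+o(1)$. The law $p$ is the same for all $T$, so $R\le\RN$.

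In both parts we use $H(W|Z_T^n)\le H(W|Y_T^n)=o(n)$.

\emph{Part (b).} Couple the links so that $X\to Z_1\to\dots\to Z_K$ is a Markov chain at each time. This does not change the law of any branch. Then
\[
nR-o(n)\le I(W;Z_T^n,\dots,Z_K^n)=\sum_iI\big(X(i);Z_T(i)\,\big|\,Z_T^{i-1},\dots,Z_K^{i-1}\big).
\]
The conditioning determines $G(i)$, and given $X(i)$ it is independent of $Z_T(i)$. This yields \eqref{eq:goal}.

\emph{Part (a).} Let the codes be of DF type and let the branches have independent noises. Then $H(G^n|W)=o(n)$. The plan is to show that a statistical copy of relay $T$ can predict $G(i)$.

\emph{Step 1: independent copies.} We use Marton's inequality \cite{Marton}: a law $P$ and a product law $P'$ on $\mc Z^n$ can be coupled with expected Hamming distance at most $\sqrt{nD(P\|P')/2}$. Fix $t\ge T$. Conditionally on $(W,G^n)$, apply it with $P$ the law of $Z_t^n$ and $P'=\prod_ip_t(\cdot|X(i))$. The average divergence is $I(G^n;Z_t^n|W)=o(n)$. We obtain a sequence $\tilde Z_t^n$ with two properties:
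\begin{itemize}
\item given $(W,G^n)$, it has the law $\prod_ip_t(\cdot|X(i))$;
\item it differs from $Z_t^n$ in $o(n)$ places on average.
\end{itemize}
Let $E_t(i)$ equal $Z_t(i)$ where the two sequences differ, and a blank symbol elsewhere. The alphabet is finite, so $H(E_t^n)\le\sum_iH(E_t(i))=o(n)$.

\emph{Step 2: prediction.} The input $X_t(i)$ is a component of $G(i)$ and a function of $(\tilde Z_t^{i-1},E_t^n)$. Therefore
\begin{align}
\sum_iH\big(X_t(i)\,\big|\,G^{i-1},\tilde Z_t^{i-1}\big)
&=\sum_iI\big(X_t(i);E_t^n\,\big|\,G^{i-1},\tilde Z_t^{i-1}\big)\nonumber\\
&\le\sum_iI\big(G(i),\tilde Z_t(i);E_t^n\,\big|\,G^{i-1},\tilde Z_t^{i-1}\big)\le H(E_t^n)=o(n).\label{eq:pred}
\end{align}
The less noisy order extends to blocks. Namely, if $\tilde Z_T^m$ and $\tilde Z_t^m$ are memoryless outputs of $X^m$, each independent of $(U,V)$ given $X^m$, then $I(U;\tilde Z_T^m|V)\ge I(U;\tilde Z_t^m|V)$. To see this, take the two outputs conditionally independent, replace one coordinate at a time, and apply the definition conditionally on $V$ and the other coordinates.

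By Step 1 this applies with $U=X_t(i)$, $V=G^{i-1}$ and $m=i-1$. Hence the left side of \eqref{eq:pred} does not increase when $\tilde Z_t^{i-1}$ is replaced by $\tilde Z_T^{i-1}$. Summing over $t\ge T$,
\begin{equation}
\sum_iH\big(G(i)\,\big|\,G^{i-1},\tilde Z_T^{i-1}\big)=o(n).\label{eq:predall}
\end{equation}

\emph{Step 3: the rate.} We have $H(W|\tilde Z_T^n)\le H(W|Z_T^n)+H(E_T^n)=o(n)$. By the chain rule and \eqref{eq:predall},
\begin{align*}
nR&\le I(W;G^n,\tilde Z_T^n)+o(n)
\le\sum_iI\big(W;\tilde Z_T(i)\,\big|\,G^i,\tilde Z_T^{i-1}\big)+o(n)\\
&\le\sum_i\Big[H\big(\tilde Z_T(i)\,\big|\,G(i)\big)-H\big(\tilde Z_T(i)\,\big|\,X(i)\big)\Big]+o(n).
\end{align*}
The relays are strictly causal, so $(X(i),G(i),Z_T(i))$ has the same law as $(X(i),G(i),\tilde Z_T(i))$. This proves \eqref{eq:goal}. \hfill\IEEEQED

\subsection{Proof of Theorem \ref{thm:main}(b)}

We need $K$ links that are almost equivalent in the less noisy order, although their outputs describe the input in incompatible ways. They are obtained by sampling $K$ small families from the set of all hash functions.

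Fix $K\ge2$ and $0<\epsilon<1/K$. Write $[q]=\{1,\dots,q\}$, $Q=q^K$ and $N=Q^5$. Given functions $h_{T,s}:[Q]\to[q]$ for $T\in[K]$ and $s\in[N]$, let $F_T=(s,h_{T,s}(A))$ be the output of the channel that hashes its input $A$ with a fresh uniform seed $s$.

\begin{lemma}\label{lem:hash}
For all large $q$ the functions can be chosen with the following properties.

(i) For every $\mc S\subseteq[K]$ and all seeds $s_T$ and values $v_T$,
\[
\big|\{a\in[Q]:h_{T,s_T}(a)=v_T\text{ for all }T\in\mc S\}\big|\le q^{K-|\mc S|}(\log q)^2 .
\]

(ii) For all $T,T'$ and all $p(u,a)$, $\ I(U;F_{T'})\le I(U;F_T)+\epsilon I(U;A)$.
\end{lemma}

\begin{IEEEproof}
Choose all the values $h_{T,s}(a)$ independently and uniformly.

(i) The case $\mc S=\emptyset$ is trivial. Otherwise the count is binomial with mean $q^{K-|\mc S|}\ge1$. A binomial variable exceeds $r$ with probability at most $2^{-r}$ when $r$ is at least $2e$ times its mean. So each inequality fails with probability at most $2^{-(\log q)^2}$. There are at most $(Nq+1)^K$ inequalities, a polynomial in $q$. Thus (i) holds with probability tending to one.

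(ii) For a positive distribution $\pi$ on $[Q]$ and a function $h$, define the $Q\times Q$ matrix
\[
M_h^\pi(a,a')=\frac{\mathbf 1\{h(a')=h(a)\}\sqrt{\pi_a\pi_{a'}}}{\sum_b\pi_b\mathbf 1\{h(b)=h(a)\}}\ \in[0,1].
\]
Let $M_T^\pi$ be its average over $h_{T,1},\dots,h_{T,N}$. We first show that these averages are close for all $\pi$ at once.

Fix $a,a'$ and put $\xi_b=\mathbf 1\{h(b)=h(a)\}$. For $0<r<1$,
\[
\{h:M_h^\pi(a,a')>r\}=\{\xi_{a'}=1\}\cap\Big\{\sum_b\pi_b\xi_b<\sqrt{\pi_a\pi_{a'}}/r\Big\}.
\]
There are at most $2^{Q^2}$ linear threshold functions of $Q\ge2$ binary variables \cite{Muroga}. So at most $Q^22^{Q^2}$ different events arise as $a,a',\pi,r$ vary. By Hoeffding's inequality, the frequency of each event in each of the $K$ families is within $\epsilon/(2Q)$ of its probability, except with total probability at most
\[
2KQ^22^{Q^2}\exp(-\epsilon^2Q^3/2)\to0 .
\]
Integrate over $r$. Every entry of $M_T^\pi-M_{T'}^\pi$ then has absolute value at most $\epsilon/Q$. In operator norm,
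\begin{equation}
\|M_T^\pi-M_{T'}^\pi\|\le\epsilon\qquad\text{for all }\pi,T,T'.\label{eq:op}
\end{equation}

Now regard entropies as functions of the law $\pi$ of $A$. In a direction $(\sqrt{\pi_a}\,u_a)_a$ tangent to the simplex, the second derivative of $H(A)$ is $-\|u\|^2$. That of $H(h(A))$ is
\[
-\sum_v\frac{\big(\sum_{a:h(a)=v}\sqrt{\pi_a}\,u_a\big)^2}{\sum_{a:h(a)=v}\pi_a}=-u^{\mathsf T}M_h^\pi u ,
\]
where $v$ ranges over the image of $h$. Also $H(F_T)=\log N+N^{-1}\sum_sH(h_{T,s}(A))$. By \eqref{eq:op}, the function $H(F_T)+\epsilon H(A)-H(F_{T'})$ is concave in the interior of the simplex, and by continuity on all of it. Jensen's inequality for the conditional laws of $A$ given $U$ is exactly (ii). (This last step is the concavity criterion for the less noisy order \cite{vD}.)
\end{IEEEproof}

\emph{The channel.} The source input is $X=(A,S)\in[Q]^2$. Relay $T$ observes $Z_T=(B_T,S)$, where
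\[
B_T=\begin{cases}
F_T&\text{with probability }1-K\epsilon,\\
A&\text{with probability }(K-T)\epsilon,\\
\text{erasure}&\text{with probability }T\epsilon,
\end{cases}
\]
and the three output alphabets are disjoint. The relay input is $X_T=(s,v,m)\in[N]\times[q]\times[Q]$. It consists of a password $(s,v)$ and a payload $m$. The destination receives
\[
Y_T=\begin{cases}m&\text{if }h_{T,s}(S)=v,\\ \text{erasure}&\text{otherwise.}\end{cases}
\]
Since $Y_T$ is a function of $(Z_T,X_T)$, this is a degraded SRC. Clearly $C_T\le\log(Q+1)$.

By Lemma \ref{lem:hash}(ii), for every $p(u,a)$,
\[
I(U;B_T)-I(U;B_{T+1})=\epsilon I(U;A)+(1-K\epsilon)\big[I(U;F_T)-I(U;F_{T+1})\big]\ge0 .
\]
Apply this conditionally on $S$ in $I(U;Z_T)=I(U;S)+I(U;B_T|S)$. It follows that the links are ordered in the less noisy sense.

\emph{Forwarding.} The source encodes the message into symbols $c_1,c_2,\dots\in[Q]$ and sends
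\[
A(i)=c_i,\qquad S(i)=c_{i-1}.
\]
At time $i$ the relay uses the payload $S(i-1)=c_{i-2}$. Its password is formed from $B_T(i-1)$, which is an observation of $A(i-1)=S(i)$. If this is a hash, the relay repeats it. If it is the symbol itself, the relay hashes it with seed $1$. If it is an erasure, the relay sends a fixed password.

The destination never receives a wrong symbol, and it receives $c_{i-2}$ whenever $B_T(i-1)$ is not erased. The latter events are independent of each other and of the message, and have probability at least $1-K\epsilon$. A random erasure code therefore achieves every rate below $(1-K\epsilon)\log Q$ on all branches, and
\begin{equation}
C\ge(1-K\epsilon)K\log q.\label{eq:soft}
\end{equation}

\emph{DF codes.} By Theorem \ref{thm:ordered}(a), $\CDF=\RN$. Take a maximizer of \eqref{eq:nest}. Let $\mc J$ be the random set of relays whose passwords are valid, and put $\gamma=\E|\mc J|$. Given the relay inputs and $\mc J$, Lemma \ref{lem:hash}(i) limits the number of values of $S$. Hence
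\[
H(S|X_1,\dots,X_K)\le K\log2+(K-\gamma)\log q+2\log\log q .
\]
The channel from $A$ to $B_1$ has capacity at most $\log q+K\epsilon\log Q$. The constraint of relay $1$ in \eqref{eq:nest} thus gives
\begin{equation}
\RN\le(K+1-\gamma+K^2\epsilon)\log q+K\log2+2\log\log q.\label{eq:one}
\end{equation}
On the other hand, $\RN\le H(Y_T)\le\log2+\Pr\{T\in\mc J\}K\log q$. Averaging over $T$,
\begin{equation}
\RN\le\gamma\log q+\log2.\label{eq:two}
\end{equation}
Add \eqref{eq:one} and \eqref{eq:two}, and divide by \eqref{eq:soft}:
\[
\limsup_{q\to\infty}\frac{\CDF}{C}\le\frac{K+1+K^2\epsilon}{2K(1-K\epsilon)} .
\]
Choosing $\epsilon$ small and then $q$ large proves all the assertions. \hfill\IEEEQED

\subsection{Proof of Theorem \ref{thm:cut}(b)}

Let $X=(S_1,\dots,S_K)\in[q]^K$ and $Z_T=X$. The relay input is $X_T=(v,m)\in[q]\times[q]^{K-1}$. The destination receives $m$ if $v=S_T$, and an erasure otherwise. Taking $X$ uniform, $v=S_T$, and $m$ uniform and independent of $X$ shows that $\CCS\ge(K-1)\log q$.

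By Theorem \ref{thm:ordered}(b), $C=\RN$. For a maximizer of \eqref{eq:nest}, let $\lambda$ be the average over $T$ of the probability that relay $T$ has $v=S_T$. Fano's inequality and the bound on $H(Y_T)$ give
\begin{align*}
C&\le H(X|X_1,\dots,X_K)\le K\log2+K(1-\lambda)\log q,\\
C&\le\log2+\lambda(K-1)\log q .
\end{align*}
Multiply the first line by $K-1$ and the second by $K$, and add. This gives $(2K-1)C\le K(K-1)\log q+K^2\log2$. Let $q\to\infty$. Positivity of $C$ follows from part (a). \hfill\IEEEQED

\section{Application Examples}

\subsection{Binary Source--Relay Links}

Hash channels are needed only for the sharp constant. A strict gap already appears when the source is unsure whether a link is a binary erasure channel or a binary symmetric channel. Rates in this subsection are in bits, and $h_2$ is the binary entropy function.

Let $X=(A,S)\in\{0,1\}^2$ and $Z_T=(B_T,S)$. The output $B_1$ is $A$ erased with probability $3/4$, and $B_2$ is $A$ flipped with probability $1/4$. An erasure channel with erasure probability at most $4\alpha(1-\alpha)$ is less noisy than a symmetric channel with crossover probability $\alpha$ \cite[Ch.~5]{EK}. So Theorem \ref{thm:ordered}(a) applies.

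The relay input is a guess $v\in\{0,1,?\}$ and a payload of $L\ge4$ bits. The destination receives the payload with probability $r_T/L$ and an erasure otherwise, where $r_T$ is given by
\[
\begin{array}{c|ccc}
 & v=S & v={?} & v=1-S\\ \hline
r_1 & 35/32 & 31/32 & 0\\
r_2 & 4/3 & 0 & 0
\end{array}
\]

Let the source send uncoded message bits with $S(i)=A(i-1)$, and let the relay guess $v(i)=B_T(i-1)$. Then $\E r_1=\E r_2=1$, and the payload sees a memoryless erasure channel of capacity one bit. The relay reads the message from $S$ and sends it over that channel one block later. Hence $C\ge1$.

To bound $\RN$, take a maximizer and let $\eta$ be the larger of the two posterior probabilities of $S$ given $(X_1,X_2)$. We have $H(Y_T)\le\E r_T+h_2(2/L)$. So $R=\RN-h_2(2/L)$ satisfies
\[
R-\tfrac14\le\E h_2(\eta),\qquad 32R-31\le\E(35\eta-31)^+,\qquad \tfrac34R\le\E\eta .
\]
From $h_2(\eta)+\kappa\eta\le\log_2(1+2^\kappa)$ with $\kappa=1$ and $\kappa=6$,
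\[
h_2(\eta)+\tfrac17(35\eta-31)^++\eta\le\max\{\log_23,\ \log_265-\tfrac{31}7\}=\log_265-\tfrac{31}7 .
\]
Adding the three constraints with weights $1,\frac17,1$ gives $\frac{177}{28}R\le\log_265+\frac14$, so $R<0.9923$. For all large $L$,
\[
\CDF<0.993<1\le C .
\]

\subsection{The Degraded Gaussian SRC}

Neither loss occurs in the scalar degraded Gaussian model. Let $Z_T=X+\mc N_T$ and $Y_T=Z_T+X_T+\mc N_T'$. The noises are independent with variances $\sigma_T^2$ and $\tau_T^2$, and the power constraints are $P$ and $P_T$. With $\mathsf C(x)=\frac12\log(1+x)$, the capacity of one branch is \cite{CEG}
\[
C_T=\max_{0\le\beta\le1}\min\Big\{\mathsf C\Big(\frac{\beta P}{\sigma_T^2}\Big),\ \mathsf C\Big(\frac{P+P_T+2\sqrt{(1-\beta)PP_T}}{\sigma_T^2+\tau_T^2}\Big)\Big\}.
\]
Let $\beta_T$ be a maximizer, and number the branches so that $\beta_1\le\dots\le\beta_K$. Let $\omega$ be a Brownian motion with $\E\omega(1)^2=P$. Take $X=\omega(1)$, and let $X_T$ be $\omega(1-\beta_T)$ scaled to power $P_T$. If $\beta_T=1$, take for $X_T$ an independent Gaussian variable instead.

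The variance of $X$ given $X_T,\dots,X_K$ is $\beta_TP$. So both terms of branch $T$ in \eqref{eq:nest} are at least $C_T$. Lemma \ref{lem:code} extends to Gaussian inputs with power constraints by the usual discretization \cite{EK}. Hence DF achieves $\min_TC_T$, which is the capacity.

\section{Summary and Discussions}

When the source is oblivious, the best strategy for a relay cannot be read off its own channel. For $K$ physically degraded discrete channels without self-interference, the worst-case ratio of the DF capacity to the capacity is exactly $(K+1)/(2K)$. The worst-case ratio of the capacity to the cut-set bound is exactly $K/(2K-1)$. DF is optimal when the source--relay links are ordered by degradation, while its worst case is already approached by links ordered in the less noisy sense.

Two questions are left open. The first is a formula for the capacity itself when the links are not ordered by degradation. The examples show that an optimal scheme must in general let the relays predict the source input from undecoded observations. The second concerns relays with self-interference, including half-duplex relays. The proof of Theorem \ref{thm:main}(a) does not apply to them, and we do not know whether DF retains a fraction of the capacity that is independent of $K$.

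\begin{thebibliography}{99}
\bibitem{CEG} T. M. Cover and A. El Gamal, ``Capacity theorems for the relay channel,'' \emph{IEEE Trans. Inf. Theory}, vol. 25, no. 5, 1979.
\bibitem{KS} M. Katz and S. Shamai, ``Transmitting to colocated users in wireless ad hoc and sensor networks,'' \emph{IEEE Trans. Inf. Theory}, vol. 51, no. 10, 2005.
\bibitem{BP10} A. Behboodi and P. Piantanida, ``Broadcasting over the relay channel with oblivious cooperative strategy,'' arXiv:1010.3981, 2010.
\bibitem{BP13} A. Behboodi and P. Piantanida, ``Cooperative strategies for simultaneous and broadcast relay channels,'' \emph{IEEE Trans. Inf. Theory}, vol. 59, no. 3, 2013; arXiv:1103.5133.
\bibitem{PS} U. Pereg and Y. Steinberg, ``The arbitrarily varying relay channel,'' arXiv:1801.01859, 2018.
\bibitem{XK} L.-L. Xie and P. R. Kumar, ``An achievable rate for the multiple-level relay channel,'' \emph{IEEE Trans. Inf. Theory}, vol. 51, no. 4, 2005.
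\bibitem{KGG} G. Kramer, M. Gastpar, and P. Gupta, ``Cooperative strategies and capacity theorems for relay networks,'' \emph{IEEE Trans. Inf. Theory}, vol. 51, no. 9, 2005.
\bibitem{MOT} P. Mitran, H. Ochiai, and V. Tarokh, ``Space-time diversity enhancements using collaborative communications,'' \emph{IEEE Trans. Inf. Theory}, vol. 51, no. 6, 2005.
\bibitem{Zhang} Z. Zhang, ``Partial converse for a relay channel,'' \emph{IEEE Trans. Inf. Theory}, vol. 34, no. 5, 1988.
\bibitem{Marton} K. Marton, ``A simple proof of the blowing-up lemma,'' \emph{IEEE Trans. Inf. Theory}, vol. 32, no. 3, 1986.
\bibitem{GRV} M. Gastpar, B. Rimoldi, and M. Vetterli, ``To code, or not to code: Lossy source--channel communication revisited,'' \emph{IEEE Trans. Inf. Theory}, vol. 49, no. 5, 2003.
\bibitem{GHN} O. Gossner, P. Hern\'andez, and A. Neyman, ``Optimal use of communication resources,'' \emph{Econometrica}, vol. 74, no. 6, 2006.
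\bibitem{LKK} S. H. Lim, K. T. Kim, and Y.-H. Kim, ``Distributed decode--forward for relay networks,'' \emph{IEEE Trans. Inf. Theory}, vol. 63, no. 7, 2017.
\bibitem{KM} J. K\"orner and K. Marton, ``Comparison of two noisy channels,'' in \emph{Topics in Information Theory}, North-Holland, 1977.
\bibitem{EK} A. El Gamal and Y.-H. Kim, \emph{Network Information Theory}. Cambridge University Press, 2011.
\bibitem{Muroga} S. Muroga, \emph{Threshold Logic and Its Applications}. Wiley, 1971.
\bibitem{vD} M. van Dijk, ``On a special class of broadcast channels with confidential messages,'' \emph{IEEE Trans. Inf. Theory}, vol. 43, no. 2, 1997.
\end{thebibliography}

\end{document}
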